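# A Short Proof of the Safe Variance Update for Gaussian Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy gradient methods choose their step sizes from a lower bound on the performance of the next policy. The main theorem of *Safely Exploring Policy Gradient*, by Papini, Battistello and Restelli, provides such a bound for the variance parameter of a Gaussian policy. We prove that theorem, with its exact constant, by substituting a linear guess for the new value function into Bellman's equation and taking norms. The proof uses no policy improvement lemma, policy gradient theorem or information inequality, and it never differentiates a value function. It also makes the neglected terms explicit and shows that there are none when the variance increases.

**Keywords:** Reinforcement Learning, Policy Gradient, Safe Step Size, Bellman Residual

## 1. Introduction

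Policy gradient (PG) methods (Sutton et al., 2000) improve a parametric controller through small steps along the gradient of its performance. When the controller runs on a real system, a step that is too long has a real cost, so one wants a guarantee before taking it. Pirotta et al. (2013) gave such guarantees for the mean of a Gaussian policy. Papini et al. (2018) extended them to the variance, which controls exploration. Their Theorem 3 is the main result of that work: the mean update is adapted from earlier results, and the exploratory update is a rescaling of Theorem 3.

The original proof combines a policy improvement inequality, the policy gradient theorem, Pinsker's inequality and the formula for the Gaussian Kullback–Leibler divergence. Later works obtain guarantees of this kind by computing and bounding the second derivative of the performance (Agarwal et al., 2021; Papini et al., 2022; Yuan et al., 2022). Another approach expands the value function in powers of the policy difference (Tang et al., 2020), in the tradition of Markov chain perturbation theory (Schweitzer, 1968).

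In this paper, we guess the first-order behavior of the value function and verify the guess. The verification rests on the classical fact that a function with a small Bellman residual is close to the value function (see, e.g., Williams and Baird, 1994). Here the residual has exactly two terms, and they give the two terms of the constant in Theorem 3. Our contribution is this proof. The residual principle and the Gaussian constants are known.

Section 2 fixes the notation, Section 3 states the results, and Section 4 compares the argument with earlier ones. The complete proof is in Appendix A and relies on no cited result. Appendix B contains complements that the proof does not use.

## 2. Preliminaries

In this section, we write the setting of Papini et al. (2018) in operator notation. A Markov decision process (MDP) has a measurable state space $\mathcal S$, a Borel action space $\mathcal A\subseteq\mathbb R$ of volume $|\mathcal A|$, a transition kernel $\mathcal P$, a measurable reward $\mathcal R$ with $|\mathcal R|\le R$ for some $R>0$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\rho$. The horizon is infinite. Episodes of fixed length are a special case, obtained by adding the time to the state.

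The policy is Gaussian:

$$\pi_w(a|s)=\frac{\varphi(z)}{\sigma_w},\qquad z=\frac{a-\mu(s)}{\sigma_w},\qquad \sigma_w=e^w,$$

where $\varphi$ is the standard normal density. The mean $\mu$ is any fixed measurable function, for instance $\boldsymbol v^T\boldsymbol\phi(s)$. Dots denote derivatives in $w$.

For a signed density $q(a|s)$ and bounded functions $F(s,a)$ and $G(s)$, let

$$(qF)(s)=\int_{\mathcal A}q(a|s)F(s,a)\,\mathrm da,\qquad (\mathcal PG)(s,a)=\int_{\mathcal S}G(s')\,\mathcal P(\mathrm ds'|s,a).$$

We write $\|\cdot\|$ for the supremum norm and $\|q\|_1=\sup_s\int_{\mathcal A}|q(a|s)|\,\mathrm da$. Thus $\|qF\|\le\|q\|_1\|F\|$, $\|\mathcal PG\|\le\|G\|$ and $\|\pi_w\|_1\le1$.

The value function of $\pi=\pi_w$ is $V=\sum_{n\ge0}(\gamma\pi\mathcal P)^n\pi\mathcal R$, and its performance is $J(w)=\int V\,\mathrm d\rho$. The series gives Bellman's equation and the usual bound:

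$$V=\pi Q,\qquad Q:=\mathcal R+\gamma\mathcal PV,\qquad \|Q\|\le\frac R{1-\gamma}.\tag{1}$$

Action integrals run over $\mathcal A$, as they do in the original proof. If $\mathcal A\ne\mathbb R$, this amounts to ending the episode, with no further reward, when an action falls outside $\mathcal A$. Appendix B examines other conventions.

## 3. Safe Variance Updates

In this section, we bound the effect of an update $w\to w+\Delta$ and derive the safe step sizes. Throughout,

$$\psi=\frac{4(\sqrt7-2)\,e^{\sqrt7/2-2}}{\sqrt{2\pi}}\simeq0.524.$$

We start from a two-sided bound that holds for steps of any length:

**Theorem 1** *The performance $J$ is differentiable, and for all $w,\Delta\in\mathbb R$,*

$$\bigl|J(w+\Delta)-J(w)-\Delta\nabla_wJ(w)\bigr|\le\frac{R\Delta^2}{(1-\gamma)^2}\left(\frac K2+\frac\gamma{1-\gamma}\right),\tag{2}$$

*where $K$ is the supremum of $\|\ddot\pi_u\|_1$ over $u$ between $w$ and $w+\Delta$. Moreover, $K\le\psi|\mathcal A|/\min\{\sigma_w,\sigma_{w+\Delta}\}$.*

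The safe update follows by completing a square:

**Theorem 2 (Theorem 3 in Papini et al. (2018), with explicit remainder)** *Let $0<|\mathcal A|<\infty$, $g=\nabla_wJ(w)$ and*

$$d=\frac R{(1-\gamma)^2}\left(\frac{\psi|\mathcal A|}{2\sigma_w}+\frac\gamma{1-\gamma}\right).$$

*Then*

$$J(w+\Delta)-J(w)\ge g\Delta-d\Delta^2-\varepsilon(\Delta),\tag{3}$$

*where $\varepsilon(\Delta)=0$ for $\Delta\ge0$ and $\varepsilon(\Delta)=d\Delta^2(e^{|\Delta|}-1)$ for $\Delta<0$.*

*For the update $\Delta=\beta g$ with $g\ne0$, the guaranteed improvement $g\Delta-d\Delta^2$ is maximal at $\beta^*=1/(2d)$. Given a requirement $C\le g^2/(4d)$, the largest step size whose guaranteed improvement is at least $C$ is*

$$\overline\beta=\beta^*(1+\lambda_w),\qquad\lambda_w=\sqrt{1-4dC/g^2}.$$

The conditions on $g$ and $C$ are those under which $\lambda_w$ is defined. The original statement neglects terms that it denotes by $o(|\Delta|^3)$. Its Lemma 9 discards under this name a multiple of $\Delta^2(e^{|\Delta|}-1)$, which is the form of our $\varepsilon$. Proposition 4(a) below shows that the statement also holds with the little-$o$ read literally.

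The same computation covers the exploratory update, which follows the gradient $\ell=\nabla_w\mathcal L$ of a surrogate objective:

**Corollary 3 (cf. Theorem 5 in Papini et al. (2018))** *In the setting of Theorem 2, let $\Delta=\eta\ell$ for any $\ell\ne0$. The guaranteed improvement is maximal at $\eta^*=g/(2d\ell)$, and the largest step size for which it is at least $C$ is $\overline\eta=\eta^*+|\eta^*|\lambda_w$.*

The original prints $1+\lambda_w$ in place of this last $\lambda_w$. That appears to be a misprint, since for $\ell=g$ the formula must reduce to $\overline\beta$.

Finally, other estimates of $K$ remove the remainder or the volume:

**Proposition 4** *(a) In Theorem 2, there is a $\delta>0$, depending only on $|\mathcal A|/\sigma_w$, such that (3) holds with $\varepsilon=0$ for all $\Delta\ge-\delta$.*

*(b) For every $\mathcal A$, including $\mathbb R$, the left-hand side of (2) is at most $R\Delta^2/(1-\gamma)^3$.*

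## 4. Comparison of Proofs

In this section, we identify the steps that our argument removes. It consists of one calculus lemma on the Gaussian density, one geometric series and one identity, Equation (7). The maximization that produces $\psi$ is that of Papini et al. (2018, Lemma 8). It cannot be avoided, because the theorem implies it (Appendix B). We believe that the other constant in the lemma, $4\varphi(1)$, already appears in Papini et al. (2020).

**The original proof.** It imports the improvement inequality of Pirotta et al. (2013), which compares two policies through a discounted state distribution. It then uses the policy gradient theorem for the linear term, and Pinsker's inequality with a truncated expansion of the Gaussian divergence for the penalty. Equation (7) replaces the first two tools, and a one-line integral replaces the rest.

**Proofs through the second derivative.** Papini et al. (2022) use the policy gradient theorem, justify differentiation under the integral, derive a formula for the Hessian, bound it, and integrate back to a quadratic bound. For finite MDPs, Agarwal et al. (2021) differentiate a matrix inverse twice. The shape of (2), in terms of $L^1$ norms of policy derivatives, is already present in their smoothness lemma, and either route could be adapted to reach $d$. Our proof needs neither the existence of a second derivative of $J$ nor a formula for it. The first derivative comes out of the final inequality.

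**Proofs through trajectories.** Yuan et al. (2022) differentiate the trajectory likelihood twice and cancel the cross terms between scores. For the variance parameter, their bound has $2R/(1-\gamma)^2$ in place of $d$. This is better than $d$ when $\psi|\mathcal A|/(2\sigma_w)+\gamma/(1-\gamma)>2$, in particular for $\gamma\ge2/3$. It is worse when that sum is below $2$, so it does not give the whole theorem.

**Perturbation series.** Among derivative-free arguments, the closest we know is that of Tang et al. (2020), who iterate a resolvent identity. Equation (7) belongs to the same family of identities. Their improvement bound sums the tail of a series in the policy difference, which requires that difference to be below $(1-\gamma)/\gamma$. To reach Theorem 2, one must then still linearize the policy and identify the gradient. Testing a guess that is already linear in $\Delta$ does all of this at once, for every $\Delta$.

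## 5. Conclusions

We derived the safe variance update, with its original constant, from the Bellman residual of a linear guess. The guarantee is exact for every increase of the variance and for sufficiently small decreases. A question for future work is whether an equally short residual argument can recover the $(1-\gamma)^{-2}$ dependence of Yuan et al. (2022).

## Appendix A. Proofs

In this section, we prove Theorems 1 and 2 and Corollary 3. One lemma contains all that we need about the Gaussian:

**Lemma 5** *For every $w$, we have $\|\dot\pi_w\|_1\le1$ and $\ddot\pi_w(a|s)=f(z)/\sigma_w$, where $f(z)=(z^4-4z^2+1)\varphi(z)$ satisfies $|f|\le\psi$.*

**Proof** Since $\dot z=-z$, we get $\dot\pi_w=(z^2-1)\pi_w$ and $\ddot\pi_w=\bigl((z^2-1)^2-2z^2\bigr)\pi_w=f(z)/\sigma_w$. Since $(z\varphi)'=(1-z^2)\varphi$,

$$\|\dot\pi_w\|_1\le\int_{\mathbb R}|z^2-1|\,\varphi(z)\,\mathrm dz=4\varphi(1)\simeq0.968<1.$$

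The function $f$ vanishes at infinity, and $f'(z)=-z(z^4-8z^2+9)\varphi(z)$. At the critical points $z^2=0$, $4-\sqrt7$ and $4+\sqrt7$, its values are $0.398\ldots$, $-\psi$ and $0.267\ldots$, respectively. ■

**Proof of Theorem 1** Lemma 5 gives the stated bound on $K$, and also $K\le\int_{\mathbb R}|f|<\infty$ for all $\Delta$.

Let $\pi,\dot\pi,V,Q$ refer to $w$, and let $\tilde\pi,\tilde V$ refer to $w+\Delta$. Pointwise in $(s,a)$,

$$\tilde\pi-\pi=\Delta\int_0^1\dot\pi_{w+t\Delta}\,\mathrm dt,\qquad \tilde\pi-\pi-\Delta\dot\pi=\Delta^2\int_0^1(1-t)\,\ddot\pi_{w+t\Delta}\,\mathrm dt.$$

Integrating absolute values over $\mathcal A$ gives

$$\|\tilde\pi-\pi\|_1\le|\Delta|,\qquad\|\tilde\pi-\pi-\Delta\dot\pi\|_1\le K\Delta^2/2.\tag{4}$$

Our guess for $\tilde V$ is $V+\Delta U$, where $U:=\sum_{n\ge0}(\gamma\pi\mathcal P)^n\dot\pi Q$. By (1) and Lemma 5, this series converges uniformly, and

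$$U=\dot\pi Q+\gamma\pi\mathcal PU,\qquad\|U\|\le\frac R{(1-\gamma)^2}.\tag{5}$$

The error of the guess is the bounded function $E:=\tilde V-V-\Delta U$. By (1) and (5),

$$\begin{aligned}\tilde V&=\tilde\pi(\mathcal R+\gamma\mathcal P\tilde V)=\tilde\pi Q+\gamma\Delta\,\tilde\pi\mathcal PU+\gamma\tilde\pi\mathcal PE,\\ V+\Delta U&=\pi Q+\Delta\dot\pi Q+\gamma\Delta\,\pi\mathcal PU.\end{aligned}\tag{6}$$

Subtracting the second line from the first,

$$\boxed{E=(\tilde\pi-\pi-\Delta\dot\pi)Q+\gamma\Delta(\tilde\pi-\pi)\mathcal PU+\gamma\tilde\pi\mathcal PE.}\tag{7}$$

We take norms, using (1), (4) and (5):

$$\|E\|\le\frac{K\Delta^2}2\cdot\frac R{1-\gamma}+\gamma\Delta^2\frac R{(1-\gamma)^2}+\gamma\|E\|.$$

Hence $\|E\|$ is at most the right-hand side of (2). The same bound holds for the absolute value of

$$\int E\,\mathrm d\rho=J(w+\Delta)-J(w)-\Delta\int U\,\mathrm d\rho.$$

This bound is $O(\Delta^2)$ and $U$ does not depend on $\Delta$. Therefore $\nabla_wJ(w)$ exists and equals $\int U\,\mathrm d\rho$, and (2) follows. ■

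**Proof of Theorem 2 and Corollary 3** By the bound on $K$, the right-hand side of (2) is at most $d\Delta^2$ for $\Delta\ge0$, and at most $d\Delta^2e^{|\Delta|}$ for $\Delta<0$. This proves (3). Next,

$$g\Delta-d\Delta^2=\frac{g^2}{4d}-d\left(\Delta-\frac g{2d}\right)^2.$$

This is maximal at $\Delta=g/(2d)$, and it is at least $C$ exactly when $|\Delta-g/(2d)|\le\lambda_w|g|/(2d)$. For $\Delta=\eta\ell$, these conditions read $\eta=\eta^*$ and $|\eta-\eta^*|\le\lambda_w|\eta^*|$, which proves Corollary 3. The case $\ell=g$ gives $\beta^*$ and $\overline\beta$. ■

## Appendix B. Remainder and Action Volume

In this section, we prove Proposition 4 and examine the term $\psi|\mathcal A|$.

### B.1 Other estimates of $K$

**Proof of Proposition 4** (a) Only $\Delta<0$ needs attention. The continuous function $|f|$ vanishes at infinity and equals its maximum $\psi$ at just two points. So there is a $\tau\in(0,\psi)$ for which $\{z:|f(z)|>\psi-\tau\}$ has measure at most $|\mathcal A|/(2\sigma_w)$.

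For $u\le w$ and any state, the corresponding set of actions has measure at most $|\mathcal A|/2$. Hence $\|\ddot\pi_u\|_1\le(\psi-\tau/2)|\mathcal A|/\sigma_u$. Define $\delta$ by $e^\delta=\psi/(\psi-\tau/2)$. Then $K\le\psi|\mathcal A|/\sigma_w$ for $-\delta\le\Delta<0$, and (2) gives the claim.

(b) The function $k(z)=(z-z^3)\varphi(z)$ is an antiderivative of $f$, and $f$ changes sign where $z^2=2\pm\sqrt3$. Therefore

$$K\le\int_{\mathbb R}|f|=4\Bigl(k\bigl(\sqrt{2-\sqrt3}\bigr)-k\bigl(\sqrt{2+\sqrt3}\bigr)\Bigr)<4(0.14+0.33)<2.$$

Substituting into (2) completes the proof. ■

### B.2 The constant $\psi$ is optimal

Take one state, $\gamma=0$, $\mu=0$, $w=0$ and a constant reward $\pm R$ on $\mathcal A$. Then $J''(0)=\pm R\int_{\mathcal A}f$, while (3) forces $J''(0)\ge-2d=-R\psi|\mathcal A|$. Shrinking $\mathcal A$ to a point $z$ gives $|f(z)|\le\psi$. Thus Theorem 2 implies the pointwise bound of Lemma 5, and no smaller constant can replace $\psi$.

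### B.3 Other conventions for the action space

One may prefer to integrate over all of $\mathbb R$ and to regard $|\mathcal A|$ as a number satisfying

$$\sup_s\int_{\mathbb R}|Q(s,a)|\,\mathrm da\le\frac{|\mathcal A|R}{1-\gamma}$$

at the current policy. This is the role that the volume plays in the original proof. Theorem 2 holds under this convention too. By Lemma 5, $|\tilde\pi-\pi-\Delta\dot\pi|\le\psi\Delta^2/(2\min\{\sigma_w,\sigma_{w+\Delta}\})$ pointwise. This bounds the first term of (7) as required, and the rest of the proof is unchanged.

Clipping actions to an interval is different. A clipped problem is an MDP with action space $\mathbb R$, so Proposition 4(b) applies to it. If $d$ is computed from the length $L$ of the interval, then (3) holds with $\varepsilon=0$ whenever $\psi L\ge2\sigma_w$, because in that case $d\ge R/(1-\gamma)^3$.

For short intervals, this reading of the theorem is false. Take one state, $\gamma=0$, $\mu=0$ and $w=0$, and clip actions to $[-0.1,0.1]$. Let the reward be $R$ at the endpoints and $-R$ inside. Then

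$$J''(0)=-2R\int_{-0.1}^{0.1}f=-4R\,k(0.1)\simeq-0.157R,$$

whereas (3) would require $J''(0)\ge-2d\simeq-0.105R$. So $|\mathcal A|$ cannot in general be read as the length of a clipping interval.
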